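# On the Consistency of Estimators of Symmetric Distributions under Peakedness Order: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ and $G$ be distribution functions symmetric about zero, with $F$ more peaked than $G$, and let independent random samples of sizes $n$ and $m$ be drawn from them. Rojo and Batún-Cutz (2009) constructed two estimators of $F$ that respect these constraints. They proved that both are strongly uniformly consistent as $n\to\infty$, whether or not $m$ grows, and likewise for $G$. A short proof of this theorem is given here. One inequality covers all four estimators on the whole line, and none of them has to be expanded. The same inequality yields the Gaussian limit when $n/m\to\infty$, and a rescaling yields the limit when $F=G$, $n\to\infty$ and $n/m\to c<\infty$. Continuity of $F$ and $G$ is not assumed.

*AMS subject classifications:* Primary 62G30, 62G20; secondary 60F05.

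*Keywords and phrases:* Peakedness, symmetry, order restricted estimation, pooled sample, empirical process.

**Contents**

1. Introduction
2. The Estimators and a Finite Sample Inequality
3. Asymptotics
4. Conclusions

## 1. Introduction

Stochastic order, studied by Lehmann (1955), compares distributions by location. Birnbaum (1948) introduced a companion notion for spread. If $X\sim F$ and $Y\sim G$, then $F$ is *more peaked* about zero than $G$, written $F>_pG$, when

$$P(|X|<x)\ \ge\ P(|Y|<x)\qquad\text{for all }x>0. \tag{1.1}$$

Other known centers are reduced to zero by translation. This order arises together with symmetry in linkage studies, where trait differences between siblings should be more concentrated when more alleles are shared; see Rojo, Batún-Cutz and Durazo-Arvizu (2007).

Schuster (1975) estimated a symmetric distribution by symmetrizing the empirical distribution function. Rojo and Batún-Cutz (2007) added the constraint (1.1), but their estimators need both sample sizes to grow. Rojo (2004) had used the pooled sample as a benchmark under stochastic order, and this device was carried over to peakedness by El Barmi and Mukerjee (2009) and by Rojo and Batún-Cutz (2009), henceforth RB.

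The main result of RB, their Theorem 3.1, is that each pooled estimator is strongly uniformly consistent as soon as its own sample size tends to infinity. Their proof is elementary but proceeds by cases. An estimator is expanded on a half-line into a symmetrized empirical distribution function plus correction terms, these terms are bounded, and the other half-line is handled by symmetry. This is done twice for $F$. One case for $G$ is sketched and the other is omitted.

The purpose of this paper is to remove the expansions and the cases. Each estimator is built from two empirical distribution functions, that of its own sample and that of the pooled sample, by taking averages, maxima and minima. Such operations do not magnify uniform errors, and applied to the *expectations* of the two inputs they return the true distribution. Both inputs rest on at least as many observations as the estimator's own sample, so the Glivenko–Cantelli theorem finishes the proof.

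The principle that enforcing a true constraint does not increase the uniform error is not new. It is the error reduction property of isotonic regression (Robertson, Wright and Dykstra (1988)), familiar in work on ordered distributions such as El Barmi and Mukerjee (2005). Chen *et al.* (2021) formulate it for general shape-enforcing operators and their compositions. Applied to the two separate samples, it bounds the error by the larger of the two empirical errors, which does not vanish when one sample size stays fixed. The point here is to treat the pooled empirical distribution function as an input in its own right, and to compare it with its own mean.

Section 2 recalls the estimators and proves the inequality. Section 3 deduces the consistency theorem and then the limit theorems of RB (their Theorems 3.2–3.5), with some misprints corrected. No result of RB is used.

## 2. The Estimators and a Finite Sample Inequality

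Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences from $F$ and $G$, both symmetric about zero. Let $F_n$ and $G_m$ be the empirical distribution functions of the first $n$ and $m$ terms. The pooled empirical distribution function and its mean are

$$C_{n,m}=\frac{nF_n+mG_m}{n+m},\qquad C=\frac{nF+mG}{n+m},$$

where the dependence of $C$ on $n$ and $m$ is suppressed.

Let $D$ be the space of bounded right-continuous functions on $\mathbb R$ with left limits, with the supremum norm $\|\cdot\|$. Write $f\succeq g$ if $f\ge g$ on $[0,\infty)$ and $f\le g$ on $(-\infty,0)$.

By symmetry, $P(|X|<x)=2F(x^-)-1=1-2F(-x)$ for $x>0$. Hence (1.1) and right-continuity give $F\succeq G$, and so

$$F\succeq C\succeq G. \tag{2.1}$$

### 2.1. Definition of the Estimators

For $f,g\in D$ put

$$\Phi_1(f)(x)=\tfrac12\{f(x)+1-f((-x)^-)\},\qquad
\Phi_2(f,g)(x)=\begin{cases}\max\{f(x),g(x)\},&x\ge0,\\ \min\{f(x),g(x)\},&x<0.\end{cases}$$

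Symmetry of $F$ and $G$ means that $\Phi_1(F)=F$ and $\Phi_1(G)=G$. The two operators can be composed in either order:

$$T_1(f,g)=\Phi_1(\Phi_2(f,g)),\qquad T_2(f,g)=\Phi_2(\Phi_1(f),\Phi_1(g)).$$

Define $T_1^*$ and $T_2^*$ in the same way, with max and min interchanged. The estimators of RB are

$$\widehat F^i_{n,m}=T_i(F_n,C_{n,m}),\qquad \widehat G^i_{n,m}=T_i^*(G_m,C_{n,m}),\qquad i=1,2.$$

### 2.2. A Comparison Inequality

**Lemma 1.** *Let $u,v,f,g\in D$ and $i=1,2$. If $f\succeq g$, then*

$$\|T_i(u,v)-\Phi_1(f)\|\le\max\{\|u-f\|,\ \|v-g\|\}.$$

*If $g\succeq f$, the same inequality holds for $T_i^*$.*

*Proof.* An average, maximum or minimum of two numbers moves by at most $\delta$ when each number does, and a uniform bound passes to left limits. So $\|T_i(u,v)-T_i(f,g)\|$ is at most the right side.

It remains to see that $T_i(f,g)=\Phi_1(f)$. On an ordered pair, $\Phi_2$ returns its first argument. This settles $i=1$, and also $i=2$ because $\Phi_1$ preserves $\succeq$. Indeed, with $h=f-g$, the difference $\Phi_1(f)(x)-\Phi_1(g)(x)$ is the average of $h(x)$ and $-h((-x)^-)$. Both are nonnegative for $x\ge0$ and nonpositive for $x<0$. For $T_i^*$, reverse the order. $\square$

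## 3. Asymptotics

### 3.1. Strong Uniform Convergence

The following is Theorem 3.1 of RB, with the uniformity in the other sample size made explicit.

**Theorem 3.1.** *Let $F$ and $G$ be symmetric about zero with $F>_pG$. Then, with probability one, for $i=1,2$,*

*(i) $\sup_{m\ge1}\|\widehat F^i_{n,m}-F\|\to0$ as $n\to\infty$;*

*(ii) $\sup_{n\ge1}\|\widehat G^i_{n,m}-G\|\to0$ as $m\to\infty$.*

*Proof.* By (2.1), Lemma 1 applies with $(f,g)=(F,C)$ and with $(f,g)=(G,C)$. It gives

$$\begin{aligned}
\|\widehat F^i_{n,m}-F\|&\le\max\{\|F_n-F\|,\ \|C_{n,m}-C\|\},\\
\|\widehat G^i_{n,m}-G\|&\le\max\{\|G_m-G\|,\ \|C_{n,m}-C\|\}.
\end{aligned}\tag{3.1}$$

By the Glivenko–Cantelli theorem, $\|F_k-F\|\to0$ and $\|G_k-G\|\to0$ with probability one. On that event, for each $\varepsilon>0$ there is a finite $K$ such that both norms are at most $\varepsilon+K/k$ for every $k\ge1$. Averaging gives $\|C_{n,m}-C\|\le\varepsilon+2K/(n+m)$. The right sides of (3.1) are therefore at most $\varepsilon+2K/n$ and $\varepsilon+2K/m$, respectively. $\square$

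This completes the proof of the main theorem. Inequality (3.1) also gives a rate. Massart (1990) proved that $P(\sqrt k\,\|F_k-F\|>s)\le2e^{-2s^2}$ for every $F$, $k$ and $s>0$. Apply this to both samples with $s=t/\sqrt2$, and use $\sqrt n+\sqrt m\le\sqrt{2(n+m)}$. Then, under the assumptions of Theorem 3.1,

$$P\big(\sqrt n\,\|\widehat F^i_{n,m}-F\|>t\big)\le4e^{-t^2}\qquad\text{for all }n,m\ge1,\ t>0.$$

By the Borel–Cantelli lemma, strong consistency along any sequence $m=m(n)$ thus persists when fresh samples are drawn for each $n$. The same holds for $\widehat G^i_{n,m}$ with the roles of $n$ and $m$ exchanged.

### 3.2. Weak Convergence

Let $\Rightarrow$ denote weak convergence in $(D,\|\cdot\|)$, in the sense of van der Vaart and Wellner (1996). Put $\alpha_n=\sqrt n(F_n-F)$ and $\beta_m=\sqrt m(G_m-G)$.

Donsker's theorem (van der Vaart (1998), Theorem 19.3) states that $\alpha_n\Rightarrow Z_1$, a tight mean zero Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$. Likewise $\beta_m\Rightarrow Z_2$, with $G$ in place of $F$. The samples are independent, so when both sizes grow the convergence is joint, with $Z_1$ and $Z_2$ independent.

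Let $S(h)(x)=\frac12\{h(x)-h((-x)^-)\}$. This map is linear and continuous, and $\Phi_1(f+h)=\Phi_1(f)+S(h)$. With $W_j=S(Z_j)$ it follows that

$$\sqrt n\{\Phi_1(F_n)-F\}=S(\alpha_n)\Rightarrow W_1,\qquad \sqrt m\{\Phi_1(G_m)-G\}=S(\beta_m)\Rightarrow W_2. \tag{3.2}$$

The mean zero Gaussian process $W_1$ has the same covariance as $x\mapsto\frac12(I_{[X\le x]}+I_{[-X\le x]})$, namely

$$E\,W_1(x)W_1(y)=\tfrac12\big\{F(x\wedge y)+(F(x)+F(y)-1)^+\big\}-F(x)F(y). \tag{3.3}$$

At a continuity point $x$ of $F$, its variance is $F(-|x|)(2F(|x|)-1)/2$. The same formulas hold for $W_2$ and $G$.

The next theorem covers Theorems 3.2 and 3.3 of RB.

**Theorem 3.2.** *Let $F$ and $G$ be symmetric about zero with $F>_pG$, and let $i=1,2$.*

*(i) If $n/m\to\infty$, with $m$ bounded or not, then $\sqrt n(\widehat F^i_{n,m}-F)\Rightarrow W_1$.*

*(ii) If $m/n\to\infty$, with $n$ bounded or not, then $\sqrt m(\widehat G^i_{n,m}-G)\Rightarrow W_2$.*

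*In particular, at each $x$ the limit is normal with mean zero and the variance of $W_1(x)$ or $W_2(x)$, respectively.*

*Proof.* (i) Use Lemma 1 with $f=F_n$ and $g=F_n+C-F$, which are ordered by (2.1). Since $C_{n,m}-g=\frac m{n+m}\{(G_m-G)-(F_n-F)\}$,

$$\sqrt n\,\|\widehat F^i_{n,m}-\Phi_1(F_n)\|\le\frac mn\,\|\alpha_n\|+\sqrt{\frac mn}\,\|\beta_m\|.$$

The sequences $\|\alpha_n\|$ and $\|\beta_m\|$ are bounded in probability, so the right side tends to zero in probability. The result follows from (3.2) and Slutsky's lemma.

(ii) Take $f=G_m$ and $g=G_m+C-G$, so that $g\succeq f$. The same bound results, with the two samples exchanged. $\square$

Finally, let $F=G$. The next theorem covers Theorems 3.4 and 3.5 of RB. Their Theorem 3.5 concerns the estimators of Rojo and Batún-Cutz (2007), which are $F^1_{n,m}=T_1(F_n,\Phi_1(G_m))$ and $F^2_{n,m}=T_2(F_n,G_m)$.

**Theorem 3.3.** *Let $F=G$ be symmetric about zero, and let $n\to\infty$ with $n/m\to c\in[0,\infty)$. Put $V=(cZ_1+\sqrt c\,Z_2)/(1+c)$. Then*

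*(i) $\sqrt n(\widehat F^1_{n,m}-F)\Rightarrow S(\Phi_2(Z_1,V))$ and $\sqrt n(\widehat F^2_{n,m}-F)\Rightarrow\Phi_2(W_1,S(V))$;*

*(ii) $\sqrt n(F^1_{n,m}-F)\Rightarrow S(\Phi_2(Z_1,\sqrt c\,W_2))$ and $\sqrt n(F^2_{n,m}-F)\Rightarrow\Phi_2(W_1,\sqrt c\,W_2)$.*

*Proof.* Maxima and minima commute with translation and positive scaling. So for $t>0$ and $u,v\in D$,

$$T_1(F+tu,F+tv)=F+t\,S(\Phi_2(u,v)),\qquad T_2(F+tu,F+tv)=F+t\,\Phi_2(S(u),S(v)).$$

Take $t=n^{-1/2}$ and $u=\alpha_n$. For (i), take

$$v=\sqrt n(C_{n,m}-F)=\frac n{n+m}\,\alpha_n+\frac{\sqrt{nm}}{n+m}\,\beta_m,$$

so that $(u,v)\Rightarrow(Z_1,V)$. For (ii), take $v=\sqrt{n/m}\,S(\beta_m)$ for $F^1_{n,m}$ and $v=\sqrt{n/m}\,\beta_m$ for $F^2_{n,m}$. Since $S$ and $\Phi_2$ are continuous, the continuous mapping theorem gives all four limits. $\square$

These statements differ from those printed in RB in three respects.

- Parts (ii) of their Theorems 3.2 and 3.3 carry the factor $\sqrt n$ where $\sqrt m$ is needed. With $\sqrt n$ the limit would be zero.
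- Their covariance formula agrees with (3.3) for continuous $F$ and $x\le y$. Formula (3.3) also allows atoms.
- For continuous $F$, the limits in their Theorems 3.4(i) and 3.5(ii) agree with those above for $x>0$ but need a sign correction for $x<0$. The estimators are symmetric, so the limits must be odd away from zero.

## 4. Conclusions

For symmetric $F>_pG$, one comparison inequality accounts for the consistency theorem of Rojo and Batún-Cutz (2009) and for their Gaussian limits. Comparing the inputs of an estimator with their means gives strong uniform consistency, uniformly in the other sample size. Comparing them with $F_n$ and a deterministic shift of $F_n$ shows that the order constraint is asymptotically negligible when $n/m\to\infty$. When $F=G$, the limits follow by rescaling. The bias comparisons and simulations of that paper were not revisited.
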